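# The Price of Safe Extrapolation in Linear Models and Model Trees

Claude

*Autonomous unpublished manuscript*

Truncating the predictions of a correct linear model is known to add only a vanishing amount to the mean squared error. The estimation error of least squares also vanishes, at rate $1/n$, and this article asks whether any safeguard can be free on that scale. Call a predictor safe if, for every distribution with a bounded response, its expected squared error is at most a constant times the squared range of the response. For a correct linear model of fixed dimension, such as a tree with a fixed partition, with independent errors and finite second moments, we find the exact condition under which a safe predictor can be asymptotically equivalent to least squares. One explicit rule achieves this whenever it is possible. If the regressors and the regression function have power tails of index $\alpha>2$, and the error tails are no heavier, the condition is $\alpha>1+\sqrt5$. For the same tails, the threshold rises to 4 if the predictor must also come within $O(1/n)$ of the best linear function for bounded responses, and truncation at a fixed multiple of the sample range misses the rate $1/n$ for every $\alpha$. A second rule, based on held-out cases, makes an arbitrary tree algorithm safe.

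General Terms: Algorithms, Theory

Additional Key Words and Phrases: Efficiency, heavy tails, leverage, regression tree, truncation

## 1. INTRODUCTION

Suppose that least squares is applied to $n$ independent cases $(x_i,y_i)$ to obtain an estimate $\hat f$ of $f(x)=E(y\mid x)$. Far from the training data, $\hat f(x)$ can take values that $y$ never takes. Loh et al. [2007] proposed four remedies for the linear models in the leaves of a regression tree. Three truncate $\hat f$ near the range of the observed responses, and the fourth moves $x$ into the range of the observed regressors. They proved that, for a correct linear model, the effect of each remedy on the mean squared error (MSE) tends to zero.

An example shows why this does not settle the matter. Let $y=x+\varepsilon$, where $\varepsilon$ is normal and $x$ has a $t$ distribution with 3.5 degrees of freedom. The largest training response is of order $n^{2/7}$, and a new case lies twice as far out with probability of order $1/n$. Truncation therefore costs at least order $n^{-3/7}$. The whole estimation error of least squares is only of order $1/n$.

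Is this loss a defect of the four remedies, or must every safeguard pay it? Here is the idea behind the answer. A point of probability $1/n$ can easily be absent from the training sample. A predictor that keeps its MSE bounded can thus afford to go about $\sqrt n$ sample ranges beyond the data, and no farther. With tail index $\alpha$, this distance is $t=n^{1/2+1/\alpha}$. Stopping at $t$ costs $t^{2-\alpha}$, which is $o(1/n)$ exactly when $\alpha>1+\sqrt5$. So the loss in the example is avoidable, but with three degrees of freedom some loss is inevitable.

The closest earlier work gives guarantees with no assumption on the regressors. Györfi et al. [2002, Theorem 11.3] analyzed least squares truncated at a known bound. Mourtada et al. [2021] showed that it comes within $O(d/n)$ of the best linear function of $d$ regressors. Forster and Warmuth [2002] obtained a bound of that order without knowing the bound on $y$, by shrinking predictions at points of high leverage; see also Yang et al. [2023]. Predictors that are linear functions have no such guarantee [Shamir 2015; Vaškevičius and Zhivotovskiy 2023]. Among tree algorithms, PILOT [Raymaekers et al. 2024] uses truncations like those of Loh et al. and is consistent for additive models. To our knowledge, the least possible cost of these guarantees under a correct model with an unbounded response has not been determined. Trading accuracy at one distribution against a bound over many is a classical idea [Hodges and Lehmann 1952; Brown and Low 1996].

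Section 2 defines safety and introduces two truncation rules. Section 3 proves a lower bound for all safe predictors and shows when the rules attain it; the main result is Theorem 3.8. Section 4 derives the tail thresholds and compares the rules with earlier ones, and Section 5 concludes.

## 2. THE METHODS

Let $z(x)\in\mathbb R^d$ be a fixed vector of regressors whose linear span contains the constants. This covers multiple and polynomial regression. It also covers a model tree with a fixed partition, for which $z$ lists the products of the leaf indicators with the node regressors. Let $Z$ be the matrix with rows $z(x_i)^t$, and let $\hat f=z^t\hat\beta$, where $\hat\beta$ is any least squares solution. All predictors are assumed jointly measurable in $x$ and the training sample.

For a distribution $Q$ of $(x,y)$, let $\mathrm{MSE}_Q(g)$ be the mean squared error of $g$ on a new case, with the training sample held fixed. Put $L(Q)=\inf_\beta \mathrm{MSE}_Q(z^t\beta)$.

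*Definition* 2.1. Let $0\le\gamma\le1$. A sequence of predictors $g_n$ is *$\gamma$-safe* if there is a constant $\rho$ such that
$$E\,\mathrm{MSE}_Q(g_n)\le L(Q)+\rho\, b^2n^{-\gamma}$$
for all $n\ge2$, all $b\ge0$, and all $Q$ under which $y$ lies in an interval of length $b$. The expectation is over a training sample from $Q$.

The predictor is not told the interval. Since $L(Q)\le b^2/4$, being 0-safe means only that the expected MSE is at most a constant times $b^2$. This is the notion called "safe" in the abstract. Being 1-safe is a guarantee of the order obtained by Forster and Warmuth.

Let $y_{(1)}$ and $y_{(n)}$ be the extreme responses in the whole training sample, and let $r=y_{(n)}-y_{(1)}$. For $c\ge0$, let $T_cu$ be the point nearest to $u$ in
$$I_c=[\,y_{(1)}-cr,\;y_{(n)}+cr\,].$$
In a tree without splits, Types 1 and 3 of Loh et al. are $T_0\hat f$, and Type 2 is $T_c\hat f$ with a constant $c$, which they set to 0.1. Type 4 evaluates $\hat f$ at the nearest point of the bounding box of the $x_i$. We continue their numbering.

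*Type 5.* Let $\ell(x)=z(x)^t(Z^tZ)^{+}z(x)$ if $z(x)$ is in the row space of $Z$, where $+$ denotes the pseudoinverse, and let $\ell(x)=\infty$ otherwise. With $w(x)=\{1+\ell(x)\}^{-2}$, predict
$$w(x)\hat f(x)+\{1-w(x)\}\,T_c\hat f(x).$$

This rule restores the fraction $w(x)$ of what truncation removes. The weight is that of Forster and Warmuth [2002], whose predictor is $w\hat f$. We will let $c$ grow with $n$.

*Type 6.* Hold out $m$ cases and let any algorithm produce a fit $\tilde f$ from the rest. Compute $r$, $I_c$, and $T_c$ from the held-out responses, and let
$$S=\sum_{i\text{ held out}}\Big[\{y_i-\tilde f(x_i)\}^2-\{y_i-T_0\tilde f(x_i)\}^2\Big]$$
be the amount that strict truncation saves on them. Predict $T_c\tilde f(x)$ if $S\le c^2r^2$, and $T_0\tilde f(x)$ otherwise.

Type 6 places no restriction on how splits or regressors are selected.

## 3. THEORETICAL PROPERTIES

Safety concerns all distributions with a bounded response. We measure its cost at one distribution $P$, whose response may be unbounded.

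*Condition* 3.1. Under $P$, $y=f(x)+\varepsilon$, where $Ef(x)^2<\infty$ and $\varepsilon$ is independent of $x$, with mean 0 and variance $\sigma^2\in(0,\infty)$.

*Condition* 3.2. $f=z^t\beta$, $E|z(x)|^2<\infty$, and $\Sigma=Ez(x)z(x)^t$ is nonsingular.

Write $E[V;A]$ for $E(V1_A)$. With $x$ drawn from $P$ and the training sample fixed, write $\|g\|^2=Eg(x)^2$ and $\|g\|_B^2=E[g(x)^2;x\in B]$. The *excess error* of $g$ is $\mathrm{MSE}_P(g)-\sigma^2=\|g-f\|^2$. Under both conditions, the central limit theorem gives $n\|\hat f-f\|^2\to\sigma^2\chi^2_d$ in distribution. We call $g_n$ *efficient* at $P$ if $n\|g_n-\hat f\|^2\to0$ in probability.

The definitions and the two new rules do not depend on the origin of $y$, so we take 0 to be a median of $y$ under $P$. Under Condition 3.2, a linear change of $z$ lets us take $\Sigma$ to be the identity. Define
$$s(x)=z(x)^t\Sigma^{-1}z(x),\qquad M_n=\max_{i\le n}|y_i|,\qquad q_n=\inf\{t\ge0:P(|y|>t)\le1/n\}.$$
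The sequence $q_n$ is nondecreasing and eventually positive. It satisfies
$$P(|y|>q_n)\le1/n\le P(|y|\ge q_n).$$

We begin with three lemmas. The first adapts the leave-one-out argument of Forster and Warmuth [2002] and Mourtada et al. [2021].

LEMMA 3.3. *If $y$ lies in an interval of length $b$ under $Q$, the Type 5 predictor $g$ satisfies*
$$E\,\mathrm{MSE}_Q(g)\le L(Q)+\frac{2d(1+c)^2b^2}{n+1}.$$
*The same holds for $T_c\hat f$ with $d+1$ in place of $d$.*

PROOF. Give the new case the index 0. Fit all $n+1$ cases by least squares, obtaining residuals $e_i$ and leverages $h_i$. The case-deletion identities are
$$1-h_0=\{1+\ell(x_0)\}^{-1},\qquad e_0=(1-h_0)\{y_0-\hat f(x_0)\}.$$
They also hold when $\ell(x_0)=\infty$, because then $h_0=1$ and $e_0=0$. Put $H=(1+c)^2b^2$, so that $\{y_0-T_c\hat f(x_0)\}^2\le H$. By convexity of the square,
$$\{y_0-g(x_0)\}^2\le w(x_0)\{y_0-\hat f(x_0)\}^2+\{1-w(x_0)\}H\le e_0^2+2h_0H. \tag{1}$$
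By exchangeability, $Ee_0^2=E\sum_i e_i^2/(n+1)\le L(Q)$ and $Eh_0\le d/(n+1)$. This proves the first claim.

If $y_0\in I_0$, the loss of $T_c\hat f$ is at most the smaller of $H$ and the loss of $\hat f$, so it too is bounded as in (1). The event $y_0\notin I_0$ has probability at most $2/(n+1)$, and there the loss is at most $H$. □

Thus Types 1–3 are 1-safe in a tree without splits, and Type 5 with $c=an^{(1-\gamma)/2}$ is $\gamma$-safe for every $a>0$. The next proof uses exchangeability in the manner of conformal risk control [Angelopoulos et al. 2024].

LEMMA 3.4. *Let $y$ lie in a closed interval $J$ of length $b$ under $Q$, and let $\tilde f_J$ be $\tilde f$ truncated to $J$. The Type 6 predictor $g$ satisfies*
$$E\,\mathrm{MSE}_Q(g)\le E\,\mathrm{MSE}_Q(\tilde f_J)+\frac{4(1+c)^2b^2}{m+1}.$$

PROOF. Condition on $\tilde f$. Number the held-out cases $1,\dots,m$ and the new case 0. Put $H=(1+c)^2b^2$ and
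$$D_i=\{y_i-\tilde f(x_i)\}^2-\{y_i-\tilde f_J(x_i)\}^2\ge0.$$
Because $I_0\subset J$, the loss of $T_0\tilde f$ is at most that of $\tilde f_J$ at any case whose response is in $I_0$. In particular $\sum_{i\ge1}D_i\le S$, so $S\le c^2r^2$ implies $\sum_{i\ge1}D_i\le H$. The loss of $g$ never exceeds $H$, and when $y_0\in I_0$ it does not exceed that of $\tilde f$. Hence
$$\{y_0-g(x_0)\}^2-\{y_0-\tilde f_J(x_0)\}^2\le H\,1\{y_0\notin I_0\}+V_0,$$
where $V_j=\min(D_j,H)\,1\{\sum_{i\ne j}D_i\le H\}$. If some $V_j$ is nonzero, then $\sum_iV_i\le H+\sum_{i\ne j}D_i\le2H$. The $V_j$ are exchangeable, so $EV_0\le2H/(m+1)$. Finally, $y_0\notin I_0$ has probability at most $2/(m+1)$. □

LEMMA 3.5. *Assume Condition 3.1. Let $0\le c_1\le c_2\le\cdots$, and let $u(x)\in[0,\infty]$ be measurable. Put $\pi_0=\|f\|^2$, $\pi_k=E[f^2;|f|>c_kq_k,\ u>k]$ for $k\ge1$, and*
$$U_n(u)=n^{-2}\sum_{k=0}^{n-1}(2k+1)\pi_k .$$
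*If $x$ is independent of the training sample, then*
$$E\big[f(x)^2\min\{1,u(x)/n\}^2;\ |f(x)|>c_nM_n\big]\le U_n(u).$$

PROOF. Let $k(x)$ be the first $k\ge1$ for which $u(x)\le k$ or $|f(x)|\le c_kq_k$, with $k(x)=\infty$ if there is none. By monotonicity, $\pi_k=E[f^2;k(x)>k]$.

Fix $x$ with $k=k(x)\le n$. If $u(x)\le k$, then $\min\{1,u(x)/n\}^2\le(k/n)^2$. Otherwise $|f(x)|\le c_nq_k$, so the event $|f(x)|>c_nM_n$ forces $M_n<q_k$. This has probability at most $(1-1/k)^n\le e^{-n/k}\le(k/n)^2$.

The expectation is therefore at most $n^{-2}E[f^2\min\{k(x),n\}^2]$. Now use $\min\{k(x),n\}^2=\sum_{k=0}^{n-1}(2k+1)1\{k(x)>k\}$. □

The lower bound below applies to every predictor, even one designed with knowledge of $P$. As in Shamir [2015], it hides a rare point in the distribution.

THEOREM 3.6 (ALL SAFE PREDICTORS). *Let $n\ge2$. Suppose that $E\,\mathrm{MSE}_Q(g)\le L(Q)+\kappa^2b^2/n$ whenever $y$ lies in an interval of length $b$ under $Q$. Then, for a training sample from $P$,*
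$$\|g-f\|_B^2\ge\tfrac14\|f\|_B^2\quad\text{with probability at least }\tfrac3{16}$$
*in each of the following cases:*

(i) *Conditions 3.1 and 3.2 hold and $B=\{x:f^2>512(\sigma^2+\kappa^2q_n^2),\ s>512n\}$.*

(ii) *Condition 3.1 holds and $B=\{x:f^2>64(n+4\kappa^2)q_n^2\}$.*

PROOF. Let $A=\{|y|\le q_n\}$, so that $P(A)\ge1-1/n\ge1/2$. Let $P'$ be $P$ conditioned on $A$. For a fixed $x_0\in B$, put
$$Q=(1-1/n)P'+(1/n)\,\delta_{(x_0,0)},$$
where $\delta$ denotes a point mass. For this $Q$ we may take $b=2q_n$. Write $E'$ and $E_Q$ for expectations over training samples from $P'$ and $Q$. Since $(1-1/n)^n\ge1/4$,
$$E'g(x_0)^2\le4E_Q\,g(x_0)^2. \tag{2}$$
We claim that in both cases
$$E'g(x_0)^2\le f(x_0)^2/16. \tag{3}$$

In case (ii), use $L(Q)\le q_n^2$ and $\mathrm{MSE}_Q(g)\ge g(x_0)^2/n$. These give $E_Q\,g(x_0)^2\le(n+4\kappa^2)q_n^2$, and (3) follows from (2).

In case (i), we show that some linear function is nearly optimal under $Q$, so that $g$ cannot make up elsewhere for a large error at $x_0$. Let $f'$ be the regression function under $P'$, let $v=\mathrm{MSE}_{P'}(f')$, and let $p(x)=P(A\mid x)$. Where $p>0$, we have $f'-f=E(\varepsilon1_A\mid x)/p$. The numerator is a conditional covariance, so its square is at most $\sigma^2p(1-p)$. Consequently
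$$\int(f'-f)^2\,dP'\le\frac{\sigma^2E(1-p)}{P(A)}\le\frac{2\sigma^2}{n}.$$
The linear function $f_0(x)=f(x)-f(x_0)z(x_0)^tz(x)/s(x_0)$ vanishes at $x_0$, and
$$\int(f_0-f)^2\,dP'\le2\|f_0-f\|^2=\frac{2f(x_0)^2}{s(x_0)}.$$
As $\mathrm{MSE}_{P'}(f_0)=v+\int(f_0-f')^2dP'$, it follows that
$$L(Q)\le\mathrm{MSE}_Q(f_0)\le(1-1/n)v+\frac{4\sigma^2}{n}+\frac{4f(x_0)^2}{s(x_0)}.$$
On the other hand, $\mathrm{MSE}_Q(g)\ge(1-1/n)v+g(x_0)^2/n$. The hypothesis on $g$ and (2) now give
$$E'g(x_0)^2\le16\Big\{\sigma^2+\kappa^2q_n^2+\frac{nf(x_0)^2}{s(x_0)}\Big\},$$
which implies (3) because $x_0\in B$.

Integrating (3) over $B$ gives $E'\|g\|_B^2\le\|f\|_B^2/16$. By Markov's inequality, a sample from $P'$ has $\|g\|_B\le\|f\|_B/2$, and hence $\|g-f\|_B\ge\|f\|_B/2$, with probability at least $3/4$. A sample from $P$ lies entirely in $A$ with probability at least $1/4$, and given this event it is a sample from $P'$. □

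THEOREM 3.7 (TRUNCATION TYPE 5). *Assume Conditions 3.1 and 3.2. Let $c_n\ge0$ be nondecreasing and of at most polynomial growth, and let $g_n$ be Type 5 with $c=c_n$. Then*
$$\big(E\|g_n-f\|^2\big)^{1/2}\le(\sigma^2d/n)^{1/2}+\{32\,U_n(s)\}^{1/2}+o(n^{-1/2}).$$
*If $U_n(s)=o(1/n)$, then $g_n$ is efficient.*

PROOF. Let $G$ be the event that the smallest eigenvalue of $Z^tZ$ is at least $n/2$ and $y_{(1)}\le0\le y_{(n)}$. Let $G_i\subset G$ be the event that the same two statements hold with case $i$ deleted. Choose $R$ so that $E[zz^t;s\le R]$ has smallest eigenvalue at least $3/4$. Apply Hoeffding's inequality to the entries of the bounded matrices $z(x_j)z(x_j)^t1\{s(x_j)\le R\}$, and recall that 0 is a median of $y$. This gives $P(G_i^c)\le Ce^{-\eta n}$ for some $C,\eta>0$.

Let $Y$ be the vector of responses. When $\ell(x)<\infty$, the Cauchy–Schwarz inequality gives $|\hat f(x)|\le\ell(x)^{1/2}|Y|$. Hence, for all $x$,
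$$|w(x)\hat f(x)|\le|Y|,\qquad |g_n(x)|\le2(1+c_n)|Y|. \tag{4}$$
Since $G_i$ is independent of $y_i$, we have $E[|Y|^2;G^c]\le\sum_iEy_i^2\,P(G_i^c)$. Therefore
$$E[\|g_n-f\|^2;G^c]=o(1/n). \tag{5}$$

Next, $\|\hat f-f\|=|\hat\beta-\beta|$. For nonsingular $Z^tZ$, the conditional mean of $|\hat\beta-\beta|^2$ given $Z$ is $\sigma^2\operatorname{tr}(Z^tZ)^{-1}$. Dropping the restriction on the responses from $G$ and using bounded convergence, we get
$$E[\|\hat f-f\|^2;G]\le\{\sigma^2d+o(1)\}/n. \tag{6}$$

On $G$ we have $\ell\le2s/n$, so $1-w\le\min(1,2\ell)\le4\min(1,s/n)$. Also $r\ge M_n$, so $I_{c_n}\supset[-c_nM_n,c_nM_n]$. Thus
$$|g_n-\hat f|=(1-w)\operatorname{dist}(\hat f,I_{c_n})\le4\min(1,s/n)\Big[|f|\,1\{|f|>c_nM_n\}+s^{1/2}|\hat\beta-\beta|\Big].$$
By dominated convergence, $E\{s\min(1,s/n)^2\}\to0$. Lemma 3.5 and (6) then yield
$$E[\|g_n-\hat f\|^2;G]\le32\,U_n(s)+o(1/n). \tag{7}$$
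The first claim follows from (5)–(7) and Minkowski's inequality. The second follows from (7) and $P(G)\to1$. □

The two bounds involve the same quantity. For $a>0$, let
$$\Pi_n(a)=E\big[f(x)^2;\ |f(x)|>a\,n^{(1-\gamma)/2}q_n,\ s(x)>n\big].$$
This is the part of the signal that lies both far outside the typical sample range and at points of high leverage.

THEOREM 3.8 (THE PRICE OF SAFETY). *Assume Conditions 3.1 and 3.2, and let $0\le\gamma\le1$.*

(a) *A $\gamma$-safe predictor that is efficient at $P$ exists if and only if $\Pi_n(a)=o(1/n)$ for some $a>0$.*

(b) *For $0<\theta\le1$, a $\gamma$-safe predictor with excess error $O_P(n^{-\theta})$ exists if and only if $\Pi_n(a)=O(n^{-\theta})$ for some $a>0$.*

*In either case Type 5 with $c=an^{(1-\gamma)/2}$ is such a predictor. Its expected excess error is at most $\{\sigma^2d+o(1)\}/n$ in* (a) *and is $O(n^{-\theta})$ in* (b). *If $\gamma<1$, one may always take $a=1$.*

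PROOF. With $c_k=ak^{(1-\gamma)/2}$ and $u=s$, we have $\pi_k=\Pi_k(a)$. So $U_n(s)=o(1/n)$ under the condition in (a), and $U_n(s)=O(n^{-\theta})$ under the condition in (b). Sufficiency follows from Lemma 3.3 and Theorem 3.7.

For necessity, let $g_n$ be $\gamma$-safe. Let $B_n$ be the set in Theorem 3.6(i) with $\kappa^2=\rho n^{1-\gamma}$. Because $q_n$ is eventually bounded away from zero, there is an $a$ such that $512(\sigma^2+\kappa^2q_n^2)\le a^2n^{1-\gamma}q_n^2$ for large $n$. For such $n$,
$$\Pi_N(a)\le\|f\|_{B_n}^2\qquad\text{whenever }N\ge512n. \tag{8}$$
If $g_n$ has excess error $O_P(n^{-\theta})$, Theorem 3.6 forces $\|f\|_{B_n}^2=O(n^{-\theta})$. If $g_n$ is efficient, then
$$\|g_n-f\|_{B_n}\le\|g_n-\hat f\|+|\hat\beta-\beta|\,\big(E[s;s>512n]\big)^{1/2}=o_P(n^{-1/2}),$$
and Theorem 3.6 forces $\|f\|_{B_n}^2=o(1/n)$. In both cases, apply (8) with $n=\lfloor N/512\rfloor$.

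Finally, if $\gamma<1$, choose a positive integer $K$ with $K^{(1-\gamma)/2}\ge a$. Then $\Pi_N(1)\le\Pi_{\lfloor N/K\rfloor}(a)$ for $N\ge K$. □

The last theorem needs no linear model and allows trees with data-dependent splits.

THEOREM 3.9 (TRUNCATION TYPE 6). *Assume Condition 3.1. Let $m=m_n\to\infty$, let $0\le c_k\uparrow\infty$, and suppose that $m\|\tilde f-f\|^2=o_P(c_m^2)$. Let $g_n$ be Type 6 with $c=c_m$. There are variables $W_n\ge0$ with $EW_n\le U_m(\infty)$ such that, with probability tending to one,*
$$\|g_n-f\|^2\le\|\tilde f-f\|^2+W_n .$$
*In particular, let $m=\lfloor n/2\rfloor$ and $c_k=\sqrt k$, and suppose that $\|\tilde f-f\|\to0$ in probability. Then $g_n$ is 0-safe. If any 0-safe predictor has excess error $O_P(n^{-\theta})$ at $P$, where $0<\theta\le1$, then $W_n=O_P(n^{-\theta})$.*

PROOF. Condition on $\tilde f$ and put $\Delta=\tilde f-f$. Number the held-out cases $1,\dots,m$, and let $I'$ be the smallest interval containing $y_2,\dots,y_m$. The first term of $S$ is nonnegative and at most
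$$2\Delta(x_1)^2+2\varepsilon_1^2\,1\{\tilde f(x_1)\notin I'\}.$$
The indicator is independent of $\varepsilon_1$.

Choose $\eta>0$ so that $P(\varepsilon>\eta)$ and $P(\varepsilon<-\eta)$ are both at least $\eta$. If $\tilde f(x_1)\notin I'$ and $|\Delta(x_1)|\le\eta$, then $y_1\notin I'$ with conditional probability at least $\eta$. As $P(y_1\notin I')\le2/m$,
$$P\{\tilde f(x_1)\notin I'\}\le\frac{\|\Delta\|^2}{\eta^2}+\frac{2}{\eta m}.$$
Thus $E(S\mid\tilde f)\le C(1+m\|\Delta\|^2)$ for a constant $C$, and so $S=o_P(c_m^2)$. The range $r$ is bounded away from zero in probability. Hence, with probability tending to one, $g_n=T_{c_m}\tilde f$ and $0\in I_0$.

For all real $u$ and $v$, we have $|T_cu-v|\le\max\{|u-v|,\operatorname{dist}(v,I_c)\}$. The stated inequality therefore holds with $W_n=\|f\,1\{|f|>c_mM_m\}\|^2$, where $M_m$ is computed from the held-out cases. Lemma 3.5 bounds $EW_n$.

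For $c=\sqrt m$, Lemma 3.4 bounds the expected MSE by $9b^2$, so $g_n$ is 0-safe. If some 0-safe predictor has excess error $O_P(n^{-\theta})$, Theorem 3.6(ii) gives $E[f^2;|f|>a\sqrt n\,q_n]=O(n^{-\theta})$ for some $a$. As at the end of the previous proof, we may take $a=1$. Then $U_m(\infty)=O(n^{-\theta})$. □

## 4. COMPARISON WITH OTHER METHODS

We now evaluate the price for power tails. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants for large arguments.

*Condition* 4.1. For some $\alpha>2$, $P(|f(x)|>t)\asymp P(s(x)>t^2)\asymp t^{-\alpha}$ and $P(|\varepsilon|>t)=O(t^{-\alpha})$.

Define
$$\theta(\alpha,\gamma)=(\alpha-2)\max\Big\{\frac12,\ \frac{1-\gamma}2+\frac1\alpha\Big\},\qquad
\alpha^*(\gamma)=\begin{cases}1+\sqrt{1+4/(1-\gamma)},&\gamma\le1/2,\\ 4,&\gamma\ge1/2.\end{cases}$$

COROLLARY 4.2. *Assume Conditions 3.1, 3.2, and 4.1, and let $g_n$ be Type 5 with $c=n^{(1-\gamma)/2}$.*

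(a) *If $\alpha>\alpha^*(\gamma)$, then $g_n$ is $\gamma$-safe and efficient.*

(b) *If $\alpha\le\alpha^*(\gamma)$, no $\gamma$-safe predictor is efficient. For each such predictor there is a $\delta>0$ for which its excess error is at least $\delta n^{-\theta(\alpha,\gamma)}$ with probability at least $3/16$, for all large $n$. The expected excess error of $g_n$ is $O(n^{-\theta(\alpha,\gamma)})$.*

PROOF. Condition 4.1 and independence give $P(|y|>t)\asymp t^{-\alpha}$, so $q_n\asymp n^{1/\alpha}$. Put $t_n=\max\{n^{1/2},n^{(1-\gamma)/2+1/\alpha}\}$. Since $f^2\le|\beta|^2s$, the event defining $\Pi_n(a)$ contains $\{|f|>Ct_n\}$ and is contained in $\{s>t_n^2/C\}$, for a large constant $C$ and large $n$. Hence
$$\Pi_n(a)\asymp t_n^{2-\alpha}=n^{-\theta(\alpha,\gamma)}$$
for every $a>0$. Moreover, $\theta(\alpha,\gamma)>1$ if and only if $\alpha>4$ or $(1-\gamma)\alpha(\alpha-2)>4$, that is, if and only if $\alpha>\alpha^*(\gamma)$. Apply Theorem 3.8, and Theorem 3.6 together with (8). □

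The change at $\alpha^*(0)=1+\sqrt5$ is abrupt. At or below it, an efficient predictor cannot even keep its worst-case MSE bounded. Above it, one can choose $\gamma>0$, so that the bound on its worst-case excess over the best linear function tends to zero.

The earlier rules do not reach this threshold.

PROPOSITION 4.3. *Assume Conditions 3.1, 3.2, and 4.1, with $z(x)=(1,x^t)^t$ and no splits. For every $\eta>0$ there is a $\delta>0$ such that the following hold with probability at least $1-\eta$ for all large $n$. Types 1–4, with $c$ fixed, have excess error at least $\delta n^{2/\alpha-1}$. The Forster–Warmuth predictor has excess error at least $\delta n^{1-\alpha/2}$.*

PROOF. If $\sup_x|g(x)|\le t$, then $\|g-f\|^2\ge t^2P(|f|>2t)\asymp t^{2-\alpha}$. Both $M_n$ and $\max_i|x_i|$ are $O_P(n^{1/\alpha})$, and $\hat\beta=O_P(1)$. So $\sup_x|g(x)|=O_P(n^{1/\alpha})$ for Types 1–4. For $w\hat f$, inequality (4) gives the bound $|Y|=O_P(n^{1/2})$. □

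Table I. Exponent $\theta$ in the Excess Error $n^{-\theta}$, under the Assumptions of Proposition 4.3

| Method | $\alpha=2.5$ | $\alpha=3$ | $\alpha=3.5$ |
|---|---|---|---|
| Types 1–4 (at best) | 1/5 | 1/3 | 3/7 |
| Forster–Warmuth (at best) | 1/4 | 1/2 | 3/4 |
| Type 5, $c=1$ (optimal among 1-safe) | 1/4 | 1/2 | 3/4 |
| Type 5, $c=\sqrt n$ (0-safe) | 9/20 (optimal) | 5/6 (optimal) | 1 (efficient) |
| Least squares (not safe) | 1 | 1 | 1 |

The threshold $1+\sqrt5$ relies on the sample range growing steadily. If only moments are assumed, the threshold is 4 for every $\gamma$.

COROLLARY 4.4. (a) *Under Conditions 3.1 and 3.2 and $E|z|^4<\infty$, Type 5 with fixed $c$ is 1-safe and efficient.*

(b) *Let $2\le\alpha<4$ and $\delta_n\downarrow0$. There is a simple linear regression satisfying Conditions 3.1 and 3.2 and $E|x|^\alpha<\infty$ in which every 0-safe predictor has excess error at least $\delta_nn^{1-\alpha/2}$, with probability at least $3/16$, for infinitely many $n$.*

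PROOF. For (a), $k\pi_k\le k|\beta|^2E[s;s>k]\le|\beta|^2E[s^2;s>k]\to0$. Apply Lemma 3.3 and Theorem 3.7.

For (b), set $t_0=n_0=1$. Recursively choose $n_j>n_{j-1}$ with $\delta_{n_j}\le2^{-j-2}(jt_{j-1})^{2-\alpha}$, and put $t_j=jt_{j-1}\sqrt{n_j}$. Let $x$ be symmetric with $P(|x|=t_j)=2^{-j}t_j^{-\alpha}$ for $j\ge1$, and put the remaining mass on $\pm1$. Then $E|x|^\alpha\le2$. Let $y=x+\varepsilon$, where $\varepsilon$ is an independent random sign.

Since $P(|x|>t_{j-1})\le t_j^{-2}\le1/n_j$, we have $q_{n_j}\le2t_{j-1}$. With $n=n_j$ and $\kappa^2=\rho n$, the set $B$ in Theorem 3.6(ii) therefore contains $\pm t_j$ once $j^2>256(1+4\rho)$. For such $j$,
$$\tfrac14\|f\|_B^2\ge2^{-j-2}t_j^{2-\alpha}\ge\delta_{n_j}n_j^{1-\alpha/2}.\qquad\square$$

The case $\alpha=2$ is the moment assumption of Loh et al. [2007]. Under it, no rate can be attached to their convergence statement, and the same is true for every 0-safe replacement of their rules.

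## 5. CONCLUSION

For a correct linear model of fixed dimension with independent errors and finite second moments, Theorem 3.8 determines exactly when protection against extrapolation errors is compatible with the accuracy of least squares. For the power tails of Condition 4.1, truncation at a fixed multiple of the sample range always loses the rate $1/n$. When $\alpha>1+\sqrt5$, Type 5 with a margin of $\sqrt n$ sample ranges removes this loss and still keeps the worst-case MSE bounded. When $\alpha>4$, it does so with a constant margin and retains a guarantee of order $1/n$.

The exact characterization does not cover partitions that grow with $n$ or depend on the data. For those, Lemma 3.4 and Theorem 3.9 apply, but we have a matching lower bound only for $\gamma=0$. The constants have not been optimized, and the rules have not been tested on real data.
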